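# Infinite-Armed Bernoulli Bandits with Feedback Corrupted by an Adversary Who Does Not Know the Means

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many Bernoulli arms, uniformly distributed mean rewards and a known time horizon $n$, the optimal regret is equivalent to $\sqrt{2n}$, as shown by Bonald and Proutière. We determine how much false feedback this result can tolerate. An adversary, who observes the selected arms and their rewards but not their means, may flip $C$ of the rewards reported to the player. We prove that a regret equivalent to $\sqrt{2n}$ remains achievable if and only if $C=o(n^{1/4}\sqrt{\ln n})$. For a known budget $C$ between $n^{1/4+\delta}$ and $n^{1-\delta}$, with $\delta>0$ fixed, the minimax regret has exact order $(C^2n/(\ln n\ln\ln n))^{1/3}$. If the adversary knows the means, the order becomes $\sqrt{Cn}$, for any known budget $1\le C=o(n)$.

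## 1 Introduction

**Motivation.** The two-target algorithm of Bonald and Proutière [4] is optimal because it spends almost exactly one failure on each arm that it explores. This requires great trust in the feedback. An observer who waits until an arm is about to meet its second target can have it discarded by inventing a constant number of failures, and finding a replacement costs of order $\sqrt n$. Since the model is meant for like/dislike feedback, which is easily forged, it is natural to ask whether some algorithm keeps the regret $\sqrt{2n}$ when part of the feedback is false.

The answer depends on what the forger knows. In an infinite catalogue of untried items, it has no reason to know the mean rewards in advance. It must then discover the good arms from their rewards, while already paying to hide them.

**Overview of the results.** We keep the uniform mean-reward distribution and the known time horizon $n$ of [4]. The adversary flips at most $C$ reports. Denote by $R^*(n,C)$ the minimax regret when it does not know the means. Our first result is a sharp threshold:

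$$R^*(n,C)\sim\sqrt{2n}\quad\Longleftrightarrow\quad C=o\big(n^{1/4}\sqrt{\ln n}\big).$$

Our second result gives the regret for larger budgets, known to the player. For fixed $\delta>0$ and $n^{1/4+\delta}\le C\le n^{1-\delta}$,

$$R^*(n,C)=\Theta\left(\Big(\frac{C^2n}{\ln n\,\ln\ln n}\Big)^{1/3}\right).$$

Both upper bounds are achieved by the same algorithm, with different parameters. It is deterministic and never returns to a discarded arm. The lower bounds hold for all algorithms.

Here is the intuition. Suppose the player looks for an arm with failure rate below $\lambda$, and fixes a larger rate $\gamma$. Only a fraction $\gamma$ of the arms fail at a rate below $\gamma$, so the player can tolerate about $1/\gamma$ failures on each of them. Eliminating the good arms despite this tolerance costs the adversary $\lambda/\gamma$ flips per explored arm. Its other option is to make good arms appear to fail at rate $\gamma$ from the start. It must then corrupt every arm that has not yet truly failed. A fraction $1/(s+1)$ of the arms are in this situation after $s$ pulls, so this costs about $\gamma\ln n$ flips per explored arm.

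The two costs balance at $\sqrt{\lambda\ln n}$. With $\lambda\approx n^{-1/2}$ and $\sqrt n$ explored arms, this gives the threshold. For larger budgets the adversary must hide many good arms, including those that fail a few times by chance, which produces the factor $\ln\ln n$.

**Related work.** Berry et al. [2] obtained a regret of $2\sqrt n$ for uniformly distributed Bernoulli arms, and Bonald and Proutière [4] established the optimal constant $\sqrt2$. More general rewards are treated by Wang, Audibert and Munos [13] and, with exact constants, by Chan and Hu [5]. Infinite-armed problems whose means change over time are studied in [9, 12]. In all these papers the player observes the true rewards. We know of no earlier bounds for the present model with corrupted feedback.

Budgeted corruption of finite-armed bandits was introduced by Lykouris, Mirrokni and Paes Leme [11]; see also Gupta, Koren and Talwar [6]. Adversaries who act after seeing the selected arm are considered for linear bandits in [3] and for Lipschitz bandits in [8], where the corruption term involves a power of the horizon. These adversaries may know the means, and Section 5 is the analogue of such results in our model. Attackers who must learn the means appear in Jun et al. [7] and Liu and Shroff [10], who show that they can mislead standard finite-armed algorithms at logarithmic cost. Here, having to learn changes the exponent of the minimax regret.

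We borrow the first target from [4]. We use Lundberg's inequality to show that a good arm is kept forever, as Bayati et al. [1] do for greedy algorithms. The lower bounds use two standard devices: disguising a good arm as a worse one, and decomposing the regret arm by arm with a price for each pull, as in Whittle's relaxation [14].

## 2 Model

Arm $k=1,2,\ldots$ gives independent rewards, equal to 0 (a failure) with probability $x_k$ and to 1 (a success) otherwise. The failure rates $x_1,x_2,\ldots$ are independent and uniform on $[0,1]$. We regard the reward sequence of each arm as drawn in advance. The *age* of an arm is the number of times it has been pulled. Arms are numbered in order of first selection.

At time $t$, the player selects an arm $I_t$, which gives the true reward $X_t$. The adversary, knowing $I_1,X_1,\ldots,I_t,X_t$, chooses a report $Y_t\in\{0,1\}$. A *flip* is a time at which $Y_t\ne X_t$, and at most $C$ flips are allowed. The player sees only the reports. Both sides may randomize. The adversary knows the algorithm, but it knows neither the future rewards nor, except in Section 5, the failure rates.

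The regret $R_n$ is the number of true failures up to time $n$, and

$$R^*(n,C)=\inf_{\text{algorithm}}\ \sup_{\text{adversary}}E(R_n),$$

where the algorithm may depend on $n$ and $C$. Counting reported failures instead would change the regret by at most $C$, which is negligible in all our results.

We use two elementary facts. First, the number $f$ of true failures in the first $s$ pulls of an arm is uniform on $\{0,\ldots,s\}$, and their positions are uniformly distributed given $f$. Given these $s$ rewards, the failure rate $x$ has a $\mathrm{Beta}(f+1,s-f+1)$ distribution, so that

$$E(x\mid f)=\frac{f+1}{s+2},\qquad P(x\le y\mid f)=P(\mathrm{Bin}(s+1,y)>f).\tag{1}$$

Second, let $M_t$ count the true failures in $t$ pulls of an arm with a given rate $x\le(1-\zeta)\lambda$, where $0<\zeta<1$. Since $(1-\zeta)(e^\zeta-1)\le\zeta$, the process $e^{\zeta(M_t-\lambda t)}$ is a supermartingale. This gives Lundberg's inequality:

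$$P(M_t>y+\lambda t\text{ for some }t)\le e^{-\zeta y}.\tag{2}$$

Throughout, $L=\ln n$ and $n$ is large. Asymptotic notation may depend on the fixed constants $\delta,\varepsilon,\kappa$, but is uniform over algorithms, adversaries and histories.

## 3 Small corruption budgets

### 3.1 Screening algorithm

An arm goes through three stages. It must first give $\ell$ reported successes in a row. It is then observed over blocks of doubling lengths, and is discarded only if it looks bad in every block. Otherwise it is exploited, with a tolerance $B$ for excess failures. An arm that looks bad at first and much better later has probably been tampered with, and receives a larger tolerance. Discarding an arm means starting again with a new one.

---

**Algorithm 1:** Screening algorithm.

**Parameters:** $\lambda,\gamma,\ell,u,J,b,b'$.

For each new arm:

1. *First target.* Pull the arm $\ell$ times, discarding it as soon as a failure is reported.
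2. *Screening.* For $i=0,\ldots,J$, pull the arm $s_i=2^iu$ more times, and let $r_i$ be the proportion of reported failures in this block. Then:
   - if $r_0<3\gamma$, set $B\leftarrow b$;
   - otherwise, if $r_i<\gamma$ for some $i\ge1$, set $B\leftarrow b'$;
   - otherwise, discard the arm.
3. *Exploitation.* Keep pulling the arm. Discard it as soon as the first $t$ pulls of this stage contain more than $B+\lambda t$ reported failures.

---

The parameters are derived from fixed constants $\varepsilon,\delta\in(0,1]$ and two numbers $\lambda,H$ satisfying

$$n^{-1/2}\le\lambda\le n^{-2\delta/3},\qquad L\le H\le L^2.\tag{3}$$

We set

$$a=\sqrt{\lambda H},\quad \gamma=\sqrt{\lambda/H},\quad \ell=\lceil1/a\rceil,\quad u=\lceil\lambda^{-3/4}\rceil,\quad b=\varepsilon^2/\gamma,\quad b'=n^{\delta/8}b,$$

and let $J$ be the largest integer such that $2^Ju\le1/(\lambda L^3)$. Note that $a=\gamma H=\lambda/\gamma$, that $a\to0$ and that $b\to\infty$.

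Let $e_i=\ell+2s_i-u$ be the age of the arm at the end of block $i$. Since $\ell<u$, the definitions give

$$s_i\le e_i<2s_i,\qquad \lambda e_J\le\frac2{L^3},\qquad J=\Theta(L),\qquad \gamma u\ge\frac{n^{\delta/6}}L,\qquad ab'=o(\gamma u).\tag{4}$$

### 3.2 Regret analysis

By conditioning on its random choices, we may assume that the adversary is deterministic. We let the algorithm run forever, with no flips after time $n$. Denote by $K$ the total number of arms selected, by $N_k$ the number of flips on arm $k$, and by $B_k$ its tolerance, with $B_k=0$ if it does not reach stage 3.

The event $\{K\ge k\}$ and the history $\mathcal F_k$ preceding the selection of arm $k$ are determined by arms $1,\ldots,k-1$. They are thus independent of the rate and the true rewards of arm $k$.

**Lemma 1** *Assume (3). Let $G_n$ be the number of true failures up to time $n$ on arms with rate at most $(1+\varepsilon)\lambda$. Then*

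$$E(R_n)\le E(G_n)+(1+20\varepsilon+o(1))E(K)+o(C/a).$$

*Proof.* In stage 1, arm $k$ has at most $1+N_k$ true failures. This stage contributes at most $E(K)+C$, and $C=o(C/a)$.

Let $f$ be the number of true failures among the first $\ell$ rewards of arm $k$. The arm reaches stage 2 only if all of them are flipped, in which case $f+1\le 1_{\{f=0\}}+2N_k$. By (1), its conditional mean number of true failures in stage 2 is at most $e_Ja(f+1)$. Since $P(f=0)\le a$, stage 2 contributes at most

$$e_Ja\,(aE(K)+2C)=o(E(K)+C/a),$$

where we used $e_Ja^2\le2H/L^3\to0$.

Next we bound the tolerances. Call an arm with rate $x$ *atypical* if, in some block, its proportion of true failures differs from $x$ by more than $\frac14\max(x,2\gamma)$. By Bernstein's inequality and (4), this has probability at most $2(J+1)e^{-\gamma u/18}=o(1/b')$. Consider a screened arm that is not atypical and receives fewer than $\gamma u/2$ flips.

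- If $x\le2\gamma$, then $r_0<3\gamma$.
- If $x>2\gamma$, then $r_i>\frac34x-\frac12\gamma>\gamma$ for all $i$. If moreover $x\ge5\gamma$, then $r_0>3\gamma$.

Such an arm never receives the tolerance $b'$, and receives $b$ only if $x<5\gamma$. At most $2C/(\gamma u)$ arms receive $\gamma u/2$ flips or more. Hence

$$E\Big(\sum_kB_k\Big)\le(5\gamma b+o(1))E(K)+\frac{2b'C}{\gamma u}=(5\varepsilon^2+o(1))E(K)+o(C/a).\tag{5}$$

Finally, let $T_k$ be the number of stage 3 pulls of arm $k$ up to time $n$, and let $M_k$ be the number of true failures among them. The discarding rule gives $M_k\le\lambda T_k+2B_k+N_k$. For the event $D_k=\{x_k>(1+\varepsilon)\lambda\}$, Wald's identity gives

$$E(M_k1_{D_k})=E(x_kT_k1_{D_k})\ge(1+\varepsilon)E(\lambda T_k1_{D_k}).$$

Therefore $E(M_k1_{D_k})\le\frac2\varepsilon E(2B_k+N_k)$. We sum over $k$ and apply (5). The remaining failures of stage 3 are counted in $G_n$. $\square$

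**Proposition 1** *Fix $\varepsilon\in(0,1]$ and take $\lambda=\sqrt{2/n}$, $H=L$ and $\delta=1/2$. If $C=o(n^{1/4}\sqrt{\ln n})$, then, uniformly over adversaries who do not know the means, the screening algorithm satisfies*

$$\limsup_{n\to\infty}\frac{E(R_n)}{\sqrt n}\le\sqrt2+17\varepsilon.$$

These parameters do not depend on $C$.

*Proof.* Both $b$ and $a/\lambda$ have order $n^{1/4}\sqrt L$, so $C=o(b)$ and $C/a=o(1/\lambda)$.

Given $\mathcal F_k$, consider what the adversary would do to a selected arm $k$ if all its true rewards up to age $e_J$ were successes. Call the arm *targeted* if it would then be discarded before stage 3. This property is determined by $\mathcal F_k$.

For a targeted arm there are two possibilities. If the adversary would make a flip in stage 1, this flip occurs with probability at least $1/(\ell+1)$. Otherwise it would make at least $\gamma s_i$ flips in each block $i$. The flips of block $i$ occur whenever the first $e_i$ true rewards are successes, which has probability at least $1/(2s_i)$. Thus

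$$E(N_k\mid\mathcal F_k)\ge\min\Big(\frac1{\ell+1},\frac{(J+1)\gamma}2\Big)=\Omega(a).$$

Since $\sum_kN_k\le C$, the expected number of targeted arms is $O(C/a)=o(1/\lambda)$.

An arm that is not targeted is kept forever if its first $e_J$ true rewards are successes and its true failures in stage 3 never exceed $b-C+\lambda t$. By (2) with $\zeta=b^{-1/2}$, this has conditional probability at least

$$(1-\zeta)\lambda\,(1-\lambda e_J)\,\big(1-e^{-\zeta(b-C)}\big)=(1-o(1))\lambda.$$

At most one arm is kept forever, so the expected number of selected arms that are not targeted is at most $(1+o(1))/\lambda$. Hence $E(K)\le(1+o(1))\sqrt{n/2}$.

Each arm is pulled at most $n$ times up to time $n$, so

$$E(G_n)\le E(K)\,n\int_0^{(1+\varepsilon)\lambda}x\,dx=(1+\varepsilon)^2E(K).$$

Lemma 1 now gives $E(R_n)\le(2+23\varepsilon+o(1))\sqrt{n/2}$. $\square$

### 3.3 Lower bound

**Theorem 1** *For every fixed $\kappa\ge0$,*

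$$\liminf_{n\to\infty}\frac{R^*\big(n,\lceil\kappa n^{1/4}\sqrt{\ln n}\rceil\big)}{\sqrt n}\ge\sqrt2+\frac{\kappa^2}{8000(40+\kappa^2)}.$$

We first describe an attack on a single arm, for $\kappa>0$. Let $C=\lceil\kappa n^{1/4}\sqrt L\rceil$ and

$$\lambda=\sqrt{2/n},\quad\rho=30/C,\quad w_0=\lceil1/\rho\rceil,\quad w_1=\lceil1/\lambda\rceil,\quad w_2=\lceil C^2/300\rceil.$$

Then $w_0<w_1<w_2=o(n)$, $\lambda=o(\rho)$ and $\rho^2w_2\to3$.

The adversary tosses a fair coin and draws $z$ uniformly from $[\rho,2\rho]$. If the coin shows heads and the first $w_0$ true rewards are successes, it replaces the rewards at ages $w_0+1,\ldots,w_2$ by independent reports with failure probability $z$. It abandons this replacement for good in two cases:

- a true failure occurs at an age at most $w_1$, and this failure is then reported;
- it has made $\lfloor C/2\rfloor$ flips on this arm.

All other reports are truthful.

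**Lemma 2** *Let $T\in\{1,\ldots,n\}$ be a stopping time for the reports of an arm with uniformly distributed rate $x$. Then $E((x-\lambda)T)\ge-o(1)$ if the reports are truthful, and $E((x-\lambda)T)\ge\frac16-o(1)$ under the attack.*

*Proof.* Let $m=\lceil L\rceil$. In both cases the first $m$ reports are truthful. Only the rates $x\le\lambda$ contribute negatively to the expectation.

Suppose first that $T<m$ on the sequence with no failures. For $x\le\lambda$ we have $E(T\mid x)\le m+n\lambda m$, so these rates contribute $-o(1)$. The other rates contribute at least $E((x-\lambda)^+)=\frac12-o(1)$, and both claims hold.

Otherwise, $T$ is at least the minimum of $m$ and the age at the first failure. The rates $x\ge m^{-1/2}$ then contribute at least

$$\int_{m^{-1/2}}^1\Big(1-\frac\lambda x\Big)\big(1-(1-x)^m\big)\,dx=1-o(1).\tag{6}$$

The rates $x\le\lambda$ contribute at least $-n\lambda^2/2=-1$. This proves the first claim.

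For the second claim, let $p$ be the probability that $T>w_2$ when the reports consist of $w_0$ successes followed by independent reports with failure probability $z$, where $z$ is uniform on $[\rho,2\rho]$. The arms with $x\in[\rho,2\rho]$ whose coin shows tails contribute at least

$$\tfrac12(1-2\rho)^{w_0}\rho p\,(\rho-\lambda)w_2=\big(\tfrac32e^{-2}+o(1)\big)p\ge\frac p6.\tag{7}$$

Given $x\le\lambda$, the probability that the coin shows heads and the first $w_1$ true rewards are successes is at least $\frac12(1-\lambda)^{w_1}\ge\frac16$. Given this event, the number of flips is dominated by $\mathrm{Bin}(w_2,2\rho+\lambda)$, whose mean is equivalent to $C/5$. The limit $\lfloor C/2\rfloor$ is thus reached with probability $o(1)$, and the conditional mean of $T$ is at most $w_2+n(p+o(1))$. Consequently, the rates $x\le\lambda$ contribute at least

$$-1+\frac{1-p}6-o(1).$$

Adding (6) and (7) completes the proof. $\square$

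*Proof of Theorem 1.* Let $\eta=\kappa^2/(400(40+\kappa^2))$ and $K_0=\lceil\eta\sqrt n\rceil$. The adversary attacks the first $K_0$ arms independently, and becomes truthful once it has made $C$ flips. For $\kappa=0$ no arm is attacked, and we only use the first claim of Lemma 2.

Take any algorithm. We may assume that $E(R_n)\le2\sqrt n$ against this adversary. Let $T_k$ be the number of pulls of arm $k$ and $K_n$ the number of arms selected up to time $n$. Then

$$E(R_n)=\sqrt{2n}+\sum_kE((x_k-\lambda)T_k).\tag{8}$$

The first pull of an arm fails with probability $1/2$, so $E(K_n)\le4\sqrt n$. Moreover, $E(R_n)\ge E(n\min_{k\le K_0}x_k\,1_{\{K_n<K_0\}})$ when $K_0\ge1$, which gives

$$P(K_n<K_0)\le P\Big(\min_{k\le K_0}x_k\le\frac8{\sqrt n}\Big)+\frac14\le\frac12.$$

Fix $k$. Condition on the random choices of the player and on the data of all other arms, including the adversary's coins for these arms. This determines whether $K_n\ge k$. If $k>K_0$, then $T_k$ is a stopping time for the truthful reports of arm $k$. By Lemma 2, these arms contribute at least $-o(1)E(K_n)=-o(\sqrt n)$ to (8).

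For $i\le K_0$, let $\bar N_i\le C/2$ be the number of flips that the single-arm attack would make on arm $i$ if it were pulled forever. A flip at age $s$ requires that there be no true failure up to age $\min(s,w_1)$. Hence

$$E(\bar N_i)\le\sum_{s=1}^{w_1}\frac{2\rho}{s+1}+\frac{C}{2(w_1+1)}\le2\rho L+\lambda C.$$

For $k\le K_0$, let $A_k$ be the event $\sum_{i\le K_0,\,i\ne k}\bar N_i\le C/2$, which is independent of arm $k$. By Markov's inequality,

$$P(A_k^c)\le(1+o(1))\,\eta\Big(\frac{120}{\kappa^2}+3\Big)\le\frac1{100}.$$

On $A_k$, the total budget never interrupts an attack. Thus $T_k$ is a stopping time for the reports of arm $k$ under the single-arm attack, and Lemma 2 applies. On $A_k^c$, we use $(x_k-\lambda)T_k\ge-n(\lambda-x_k)^+$, where the right-hand side has mean $-1$. Therefore

$$E((x_k-\lambda)T_k)\ge\Big(\frac16-o(1)\Big)\Big(\frac12-\frac1{100}\Big)-\frac1{100}\ge\frac1{20}.$$

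By (8), $E(R_n)\ge(\sqrt2+\eta/20-o(1))\sqrt n$. $\square$

Since $R^*(n,C)$ is non-decreasing in $C$, Proposition 1 and Theorem 1 give the threshold.

**Corollary 1** *For any sequence of budgets $C=C(n)$, we have $R^*(n,C)\sim\sqrt{2n}$ if and only if $C=o(n^{1/4}\sqrt{\ln n})$.*

## 4 Large corruption budgets

### 4.1 Parameters of the algorithm

We now fix $\delta>0$ and assume that the budget is known and satisfies

$$n^{1/4+\delta}\le C\le n^{1-\delta}.\tag{9}$$

We use the definitions of Section 3.1 with

$$\varepsilon=1,\qquad H=L\ln L,\qquad\lambda=\Big(\frac{C^2}{n^2H}\Big)^{1/3}.$$

These choices give

$$\lambda n=\frac Ca=\Big(\frac{C^2n}{\ln n\,\ln\ln n}\Big)^{1/3},\qquad C\gamma=n\lambda^2=\Big(\frac{C^4}{nH^2}\Big)^{1/3}\ge n^\delta.\tag{10}$$

In particular, (3) holds and $b'\le C$.

### 4.2 Regret analysis

**Proposition 2** *Under (9), against any adversary who does not know the means, the screening algorithm satisfies*

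$$E(R_n)=O\left(\Big(\frac{C^2n}{\ln n\,\ln\ln n}\Big)^{1/3}\right).$$

*Proof.* We have $E(G_n)\le2\lambda n$. By Lemma 1 and (10), it suffices to prove that $E(K)=O(C/a)$.

Call an arm *good* if its rate is at most $\lambda/2$ and, for every $t$, the first $t$ true rewards after age $e_J$ contain at most $b/2+\lambda t$ failures. By (2), given a rate at most $\lambda/2$ and any first $e_J$ rewards, the arm is good with probability at least $1/2$.

Let $N_k'$ be the number of flips on arm $k$ in stages 1 and 2, and define

$$Z_k=N_k'+\tfrac12B_k1_{\{\text{arm }k\text{ is good}\}}.$$

A good arm is discarded in stage 3 only after at least $B_k-b/2\ge B_k/2$ flips in that stage. Thus $Z_k\le N_k$ for every discarded arm. At most one selected arm is never discarded, so

$$\sum_{k\le K}Z_k\le C+b'\le2C.$$

It is therefore enough to prove that $E(Z_k\mid\mathcal F_k)=\Omega(a)$ on $\{K\ge k\}$.

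We condition on $\mathcal F_k$ and drop the index $k$. Consider what the adversary would do if the first $e_0$ true rewards were successes. There are three cases.

*Case 1: it would make a flip in stage 1.* Then $E(Z)\ge1/(\ell+1)=\Omega(a)$.

*Case 2: the arm would pass stage 1 and have $r_0<3\gamma$.* With probability at least $\frac\lambda4(1-\lambda e_0)$, these rewards are all successes and the arm is good. It then receives the tolerance $b$, so $E(Z)=\Omega(\lambda b)=\Omega(a)$.

*Case 3: the arm would pass stage 1 and have $r_0\ge3\gamma$.* For $\log_2(4L)\le i\le J$, set

$$v_i=\ln\frac1{\lambda s_i}\ge3\ln L,\qquad j_i=\Big\lfloor\frac{\delta L}{16v_i}\Big\rfloor\le L.$$

Let $E_i$ be the event that the arm has no true failure up to age $e_0$ and fewer than $j_i$ up to age $e_i$. Since the number and the positions of the failures are uniform,

$$P(E_i)\ge\frac{j_i}{e_i+1}\Big(1-\frac{j_ie_0}{e_i}\Big)\ge\frac{j_i}{4s_i}.\tag{11}$$

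Fix the first $e_i$ true rewards so that $E_i$ holds. They determine $r_i$ and the number $N^{(i)}$ of flips in block $i$. If $r_i\ge\gamma$, then $N^{(i)}\ge\gamma s_i-j_i\ge\gamma s_i/2$. If $r_i<\gamma$, the arm will receive the tolerance $b'$. By (1), it is good with conditional probability at least

$$\frac12P\big(\mathrm{Bin}(e_i+1,\lambda/2)=j_i\big)\ge\frac14\Big(\frac{\lambda s_i}{2j_i}\Big)^{j_i}\ge\frac14e^{-2j_iv_i}\ge\frac14n^{-\delta/8},$$

where we used $\ln(2j_i)\le v_i$. The conditional mean of $B1_{\{\text{good}\}}/(2J)$ is then at least $1/(8\gamma J)$, which exceeds $\gamma s_i/2$ by (4). In both situations, the conditional mean of

$$N^{(i)}+\frac{B1_{\{\text{good}\}}}{2J}$$

is at least $\gamma s_i/2$. The sum of these variables over $i$ is at most $Z$. By (11),

$$E(Z)\ge\frac\gamma8\sum_ij_i\ge\frac\gamma8\Big(\frac{\delta L}{16}\sum_i\frac1{v_i}-J\Big).$$

Now $v_i=v_J+(J-i)\ln2$, where $v_J=O(\ln L)$, and the sum has $\Theta(L)$ terms. Hence $\sum_i1/v_i=\Omega(\ln L)$, and $E(Z)=\Omega(\gamma L\ln L)=\Omega(a)$. $\square$

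### 4.3 Lower bound

**Theorem 2** *Under (9),*

$$R^*(n,C)=\Omega\left(\Big(\frac{C^2n}{\ln n\,\ln\ln n}\Big)^{1/3}\right).$$

We keep $\lambda,\gamma,a,H$ from Section 4.1. The adversary will disguise every arm until its true rewards show, beyond reasonable doubt, that its rate exceeds $\lambda$.

Let $j(s)$ be the least integer $j$ such that $P(\mathrm{Bin}(s,\lambda)\ge j)\le n^{-3}$. This function is non-decreasing. An arm is *cleared* at the first age $s$ at which it has had at least $j(s)$ true failures. Let $U_s$ be the event that it is not cleared by age $s$. Then

$$P(U_s)\le\frac{j(s)}{s+1}.\tag{12}$$

The binomial tail is bounded both by $(\lambda s)^j$ and by $(e\lambda s/j)^j$. Hence

$$j(s)\le1+\frac{3L}{\ln(1/(\lambda s))}\quad\text{if }\lambda s<1,\qquad j(s)\le1+\max(3L,8\lambda s)\quad\text{for all }s.\tag{13}$$

Set $w=\lceil1/\gamma\rceil$ and $W=\lceil L/\lambda\rceil$, so that $2w<W$. Since $2w\lambda\le4a\le n^{-\delta/4}$, we have $j(2w)=O(1)$.

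The attack on an arm is as follows. The adversary draws $z$ uniformly from $[\gamma,2\gamma]$. At age $s$, it reports:

- the true reward, if $s\le w$ or the arm was cleared at an earlier age;
- otherwise a success, if $w<s\le2w$;
- otherwise an independent reward with failure probability $z$.

The middle rule creates decoys. Some arms whose true rate lies in $[\gamma,2\gamma]$ are cleared between ages $w$ and $2w$ without the player seeing a failure. They then look like disguised good arms, at no further cost to the adversary.

**Lemma 3** *Let $T\in\{1,\ldots,n\}$ be a stopping time for the reports of an arm under this attack, with no limit on the flips. Let $N_T$ and $F_T$ be the numbers of flips and of reported failures up to age $T$. Then $E(N_T)=O(a)\,E(F_T)$.*

*Proof.* The first report is truthful, so $E(F_T)\ge1/2$. It suffices to prove that $E(N_T)\le O(a)+O(a)E(F_T)$.

Consider first the flips at ages at most $W$. True failures are hidden only on $U_w$, and at most $j(W)=O(L)$ of them are hidden. By (12), their expected number is $O(L/w)=O(a)$. The expected number of invented failures is at most

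$$2\gamma\sum_{s=1}^{W}\frac{j(s)}{s+1}=O(\gamma L\ln L)=O(a).$$

Indeed, by (13), the ages with $i\le\ln(1/(\lambda s))<i+1$ contribute $O(L/i)$ to the sum, for each integer $1\le i\le L$. The remaining ages lie between $1/(e\lambda)$ and $W$ and satisfy $j(s)=O(L)$, so they contribute $O(L\ln L)$.

Consider next the flips at ages above $W$ when $x>16\lambda$. For $s\ge W$, the event $U_s$ requires at most $8\lambda s\le xs/2$ true failures, by (13). By Chernoff's bound, this has probability at most $e^{-xs/8}\le n^{-2}$. As $T\le n$, these flips contribute at most $1/n=O(a)$.

It remains to treat the ages above $W$ when $x\le16\lambda$. Let $h$ range over the sequences of $w$ true rewards for which $U_w$ holds, and let $f(h)$ be the number of failures in $h$. Let $q(h,z)$ be the mean of $(T-2w)^+$ when the reports are $h$, then $w$ successes, then independent rewards with failure probability $z$. Define

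$$Q=\sum_h\gamma^{f(h)}\int_\gamma^{2\gamma}q(h,z)\,dz.$$

The reports have exactly this form as long as the arm is not cleared. For $x\le16\lambda\le\gamma$, the prefix $h$ has probability at most $\gamma^{f(h)}$, and each pull after age $2w$ is flipped with probability at most $x+z\le3\gamma$. The expected number of remaining flips is thus at most

$$3\gamma\cdot16\lambda\cdot\frac Q\gamma=48\lambda Q.\tag{14}$$

We compare this with the failures of the decoys. For $x\in[\gamma,2\gamma]$, the prefix $h$ has probability at least $\gamma^{f(h)}(1-2\gamma)^w=\Omega(\gamma^{f(h)})$. Given $h$, the arm is cleared at an age in $(w,2w]$ with probability at least $P(\mathrm{Bin}(w,x)\ge j(2w))=\Omega(1)$. It then has no further true failure up to age $2w$ with probability at least $(1-2\gamma)^w=\Omega(1)$.

On this event, the reports are $h$, then $w$ successes, then independent rewards with failure probability $x$. By Wald's identity,

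$$E(F_T)\ge\Omega(1)\sum_h\gamma^{f(h)}\int_\gamma^{2\gamma}x\,q(h,x)\,dx=\Omega(\gamma Q).$$

Since $\lambda/\gamma=a$, the quantity (14) is $O(a)E(F_T)$. $\square$

*Proof of Theorem 2.* First let the adversary attack all arms independently, with no limit on the flips. Take any algorithm. Let $v=\lceil\eta\lambda n\rceil$, where $\eta\in(0,1/5]$ is a constant to be chosen. Let $\tau$ be the minimum of $n$ and the time of the $v$-th reported failure.

Condition on the random choices of the player and on the data of all arms but one. The number of pulls of the remaining arm up to time $\tau$ is either identically zero or a stopping time as in Lemma 3. Summing over the arms, the expected number of flips up to time $\tau$ is $O(a)v=O(\eta C)$, by (10). We fix $\eta$ small enough, depending only on $\delta$, that

$$P(\text{more than }C\text{ flips up to time }\tau)\le\tfrac14.\tag{15}$$

We now show that $\tau<n$ with good probability. The expected number of arms selected up to time $\tau$ is at most $2v$, since the first report of each is a failure with probability $1/2$. The expected number of pulls at ages at most $2w$ is therefore at most $4wv$.

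By a union bound over $n$ arms and $n$ ages, some arm with rate at most $\lambda$ is cleared by time $n$ with probability at most $1/n$. The expected number of pulls of such arms after their clearing is thus at most 1. Every other pull is reported as a failure with probability at least $\lambda$, given the past and all the values of $x$ and $z$. Hence

$$v\ge\lambda\big(E(\tau)-4wv-1\big).$$

Since $w\lambda\to0$, we get $E(\tau)\le(\eta+o(1))n$, and so $P(\tau=n)\le1/4$.

Finally, let the adversary follow this attack until it has made $C$ flips, and be truthful afterwards. By (15), with probability at least $1/2$, we have $\tau<n$ and the two attacks coincide up to time $\tau$. On this event there are at least $v-C$ true failures. Since $C=a\lambda n=o(v)$, we conclude that $E(R_n)\ge(v-C)/2=\Omega(\lambda n)$. $\square$

## 5 Adversaries who know the means

For comparison, we give the regret when the adversary has nothing to learn.

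**Proposition 3** *Suppose that the adversary knows $x_1,x_2,\ldots$, and that the budget is known and satisfies $1\le C=o(n)$. Then the minimax regret is $\Theta(\sqrt{Cn})$.*

*Proof.* Let $\lambda=\sqrt{C/n}$. For the upper bound, send every arm directly to stage 3, with tolerance $C+2$. By (2), an arm is kept forever, whatever the adversary does, with probability at least $\frac\lambda2(1-e^{-1})\ge\lambda/4$. Thus $E(K)\le4/\lambda$, and

$$E(R_n)\le\lambda n+C+(C+3)E(K)=O(\sqrt{Cn}).$$

For the lower bound, the adversary replaces each arm with $x<\lambda$ by an independent simulated arm whose rate $z$ is uniform on $[\lambda,1]$. The reports of an arm are then independent of whether it is replaced. A pull of a replaced arm is flipped with probability at most $x+z\le2z$. Hence $E(N_T)\le2\lambda E(F_T)$ for every bounded stopping time $T$ of the reports.

Define $\tau$ as in the proof of Theorem 2, with $v=\lceil\lambda n/10\rceil$. The expected number of flips up to time $\tau$ is at most $2\lambda v\le C/4$, and $E(\tau)\le v/\lambda\le n/4$. Stopping the attack after $C$ flips gives $E(R_n)\ge(v-C)/2=\Omega(\sqrt{Cn})$, as before. $\square$

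## 6 Conclusion

For uniformly distributed Bernoulli arms, a known horizon and an adversary who must learn the means, the regret $\sqrt{2n}$ withstands exactly the budgets $o(n^{1/4}\sqrt{\ln n})$. For known budgets between $n^{1/4+\delta}$ and $n^{1-\delta}$, the screening algorithm is optimal up to a factor depending only on $\delta$. We have not determined the leading constant in that range, nor the exact order in the boundary regimes $C=n^{1/4+o(1)}$ above the threshold and $C=n^{1-o(1)}$. Other mean-reward distributions, unknown horizons and unknown large budgets also remain open.
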